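\documentclass{article}
\usepackage{times,amsmath,amssymb}

\def\x{\mathbf{x}}
\def\E{\mathbb{E}}
\def\Dir{\mathrm{Dir}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{claim}[1][Claim]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\title{A Sharp Threshold for Computing the Discriminative Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The discriminative posterior of a generative model family multiplies
  the prior by the conditional likelihood of the classes. We determine
  when it can be computed for naive Bayes with Dirichlet priors, where
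  the standard posterior has a closed form and maximum conditional
  likelihood is a convex problem. If no class has a pseudo-count larger
  than the total pseudo-count of one of its feature tables, the
  discriminative posterior can be sampled in polynomial time. For every
  other fixed choice of hyperparameters, it is NP-hard even to tell a
  predictive probability above $0.99$ from one below $0.01$. The BDe
  priors lie exactly on the boundary. The threshold is the same for
  every tempered hybrid of discriminative and joint learning, short of
  joint learning itself. For mixtures of unigrams we find a sharp
  threshold in the common length of the documents. With documents of
  unequal length, or with missing values in naive Bayes, inference is
  NP-hard for all hyperparameters.
\end{abstract}

\section{Introduction}

The goal of this paper is to find out when Bayesian discriminative
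inference with a generative model family is computationally feasible.
Given a family $p(c,\x\mid\theta)$ for a class $c$ and a data vector
$\x$, the \emph{discriminative posterior} is
\[
p_d(\theta\mid D)\propto p(\theta)\prod_{(c,\x)\in D}p(c\mid\x,\theta).
\]
It was suggested in \cite{Grunwald02} and derived from axioms by
Saloj\"arvi, Puolam\"aki, Savia and Kaski \cite{Salojarvi08}. They
recommend it for incorrect model families, extend it to missing values,
and apply it to a mixture of unigrams. Their computations use the
Metropolis--Hastings algorithm, and they close by asking for more
efficient samplers. We show how far any sampler can go.

For point estimates, the simplest families are known to be easy.
Maximizing the conditional likelihood of naive Bayes on complete data is
logistic regression, and the same holds for a larger class of Bayesian
networks \cite{Wettig03,Roos05}. The posterior also depends on the
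prior, which the generative family places on class probabilities and
feature tables. The BDe priors \cite{Heckerman95} become conjugate priors
\cite{Diaconis79} in log-linear coordinates, and are thus log-concave.
They have been used in these coordinates for discriminative point
estimation \cite{Keilwagen10}. Our positive results are a short extension
of this observation.

Our main contribution is the converse. The region of easy priors ends
exactly at BDe: an arbitrarily small fixed excess in the pseudo-count of
one class makes inference NP-hard. This happens even for an i.i.d.\
sample whose conditional distribution $p(c\mid\x)$ belongs to the family,
so that only the margin of $\x$ is modeled incorrectly.

We know of no earlier hardness result for a discriminative posterior
whose standard counterpart is tractable. Two results on other problems
are the closest. Sontag and Roy \cite{Sontag11} found a threshold in the
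Dirichlet hyperparameter for the posterior mode of the topic proportions
in latent Dirichlet allocation, and proved hardness of sampling for
hyperparameters near zero. There the standard posterior is itself hard.
Chen et al.\ \cite{Chen17} proved that logistic regression with a
separable concave penalty is NP-hard to optimize. Like these works, we
use the classical hardness of maximizing a convex function over a
polytope \cite{Sahni74}. In our setting, however, no such function is
given, and all Dirichlet hyperparameters may exceed one. The convex
function appears after the parameters of the margin are integrated out,
in a region where the data must first place the posterior. We also have
to locate the mass of the posterior, which its mode does not determine.

Section 2 fixes the definitions. Section 3 gives the threshold for naive
Bayes, Section 4 treats missing values, and Section 5 treats document
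models. Complete proofs are in the Appendix.

\section{Claims and Definitions}

For naive Bayes with Dirichlet priors and complete data, the known and
the new can be summarized as follows.
\begin{claim}[Well-known]
  The standard posterior is a product of Dirichlet distributions, and
  maximum conditional likelihood is a convex problem.
\end{claim}
\begin{claim}[New]
  Unless $\mathrm{NP}=\mathrm{RP}$, the discriminative posterior is
  tractable if and only if no class pseudo-count exceeds its BDe value.
\end{claim}

\subsection{Setup}

There are $K\ge2$ classes $c\in\{0,\dots,K-1\}$ and $d$ features
$x_j\in\{0,\dots,k\}$, where $k\ge1$. The naive Bayes family and its prior
are
\[
p(c,\x\mid\theta)=\pi_c\prod_{j=1}^d\mu_{cjx_j},\qquad
\pi\sim\Dir(a_0,\dots,a_{K-1}),\quad
\mu_{cj}\sim\Dir(\alpha_{c0},\dots,\alpha_{ck}),
\]
with all these vectors independent. Write $a_\bullet=\sum_ca_c$ and
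$s_c=\sum_v\alpha_{cv}$, and let $B(\cdot)$ be the Dirichlet normalizing
constant. The BDe priors satisfy $a_c=s_c$ for all $c$.

We consider the more general posteriors
\begin{equation}\label{eq:hybrid}
p_{A,\kappa}(\theta\mid D)\propto p(\theta)\prod_{(c,\x)\in D}
p(c\mid\x,\theta)^A\,p(\x\mid\theta)^\kappa,\qquad 0\le\kappa<A .
\end{equation}
The discriminative posterior is $p_{1,0}$. The exponent $A$ is the one
left free by the first five axioms of \cite{Salojarvi08}. For $A=1$, the
weight $\kappa$ gives the generative--discriminative tradeoff of
\cite{Bouchard04}, and the excluded endpoint $\kappa=1$ is the standard
posterior. The predictive probability $p(c\mid\tilde\x,D)$ is the
posterior mean of $p(c\mid\tilde\x,\theta)$.

\subsection{Tractability and Hardness}

The numbers $K,k,A,\kappa$ and all hyperparameters are fixed and
rational. The input is a list $D$ of $n$ observations and a test vector
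$\tilde\x$. Both $n$ and $d$ may grow.

\begin{definition}
  A posterior is \emph{tractable} if it can be sampled within total
  variation distance $\delta$ in time polynomial in the input size and
  $1/\delta$. It is \emph{hard} if
  \begin{enumerate}
  \item distinguishing $p(c\mid\tilde\x,D)\ge0.99$ from
    $p(c\mid\tilde\x,D)\le0.01$ is NP-hard, and
  \item it cannot be sampled within total variation distance $0.99$ in
    polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.
  \end{enumerate}
\end{definition}
Samples are understood to be rounded to polynomially many digits. For a
tractable posterior, averaging over samples gives the predictive
probabilities to any inverse polynomial accuracy.

\section{The Threshold for Naive Bayes}

\begin{theorem}[Threshold at the BDe prior]\label{th:nb}
  Let $0\le\kappa<A$. If $a_c\le s_c$ for every class $c$, then
  $p_{A,\kappa}$ is tractable. Otherwise it is hard.

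  For the discriminative posterior, the reduction may also draw $D$
  i.i.d.\ from a distribution whose conditional $p(c\mid\x)$ belongs to
  the family. It then succeeds with probability $1-o(1)$.
\end{theorem}

For example, take binary features with uniform priors on their
probabilities. The class prior $\Dir(2,2)$ gives a tractable
discriminative posterior, and $\Dir(2,2.01)$ gives a hard one.

\begin{proof}
  The theorem follows from Propositions \ref{pr:easy}, \ref{pr:sat} and
  \ref{pr:nb} of the Appendix. We outline the three steps here.

  In log-linear coordinates, the logarithm of the prior is a concave
  function plus convex terms with coefficients $a_c-s_c$. If no
  coefficient is positive, the posterior is log-concave and can be
  sampled.

  Suppose next that $a_1>s_1$, and take two classes and binary features.
  The conditional model is a logistic regression with weights $w_j$. A
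  large group of auxiliary features with negative weights forces $\pi_1$
  to be exponentially small. This is compatible with class 1 being
  frequent in $D$, because the margin of $\x$ is not fitted. In this
  region the prior induced on the weights is, up to a bounded factor, a
  product of terms
  \[
  e^{\alpha_{11}w_j}\,\E\,(1-\mu+\mu e^{w_j})^{a_1-s_1},
  \]
  where $\mu$ has a beta distribution. Each term is strictly log-convex.

  Finally, the data can tie groups of weights together and confine their
  common values to a polytope that encodes a Boolean formula. Tying
  multiplies the convexity by the size of a group, until it outweighs
  all differences in volume. The posterior then concentrates near
  satisfying assignments whenever there are any.
\end{proof}

\section{Missing Values}

In \cite[Section 4]{Salojarvi08}, an observation with missing components
contributes the factor $p(c\mid\x_{\rm obs},\theta)$ to the discriminative
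posterior. For naive Bayes this factor is trivial to evaluate, and the
standard posterior remains a product of Dirichlet distributions.
Nevertheless, the tractable region disappears.

\begin{theorem}[Missing values]\label{th:missing}
  For naive Bayes with two classes, binary features and missing values,
  the discriminative posterior is hard for every choice of the
  hyperparameters.
\end{theorem}

The proof combines Propositions \ref{pr:sat} and \ref{pr:missing}. The
two values of a feature now have separate regression weights. Their
joint prior density is singular at the origin, where the feature is
uninformative, and it is log-convex along a ray from that point.

\section{Document Models}

In the mixture of unigrams with one topic per class, a document is a
vector $\x$ of counts over a vocabulary of $V$ words, and
\[
p(c\mid\x,\theta)\propto\pi_c\prod_j\beta_{cj}^{x_j},\qquad
\pi\sim\Dir(a_0,\dots,a_{K-1}),\quad \beta_c\sim\Dir(s,\dots,s).
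\]
The size of the vocabulary is part of the input.

\begin{theorem}[Mixture of unigrams]\label{th:mum}
  Fix $K\ge2$ and the hyperparameters.
  \begin{enumerate}
  \item Suppose all documents have length $\lfloor\lambda V\rfloor$ for a
    fixed rational $\lambda>0$. The discriminative posterior is
    tractable if $\lambda a_c\le s$ for all $c$, and hard otherwise.
  \item If the lengths may differ, it is hard for all hyperparameters,
    even if no document repeats a word or has more than $V^{1/4}$ words.
  \end{enumerate}
  Both reductions may use i.i.d.\ data as in Theorem \ref{th:nb}.
\end{theorem}

The theorem follows from Propositions \ref{pr:easy}, \ref{pr:sat},
\ref{pr:long} and \ref{pr:unequal}. The experiment of \cite{Salojarvi08}
uses this family with $K=4$, $a_c=1$ and $s=25$. With these values,
documents of a common length are tractable up to $25V$ words. For
documents of unequal length, no sampler scales polynomially with the
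vocabulary on all data sets, unless $\mathrm{NP}=\mathrm{RP}$.

\section{Discussion}

Replacing the joint likelihood by the conditional one can turn a
conjugate model into an NP-hard one. For naive Bayes on complete data,
the remedy is to keep each class pseudo-count at or below its BDe value.
Beyond that value, neither tempering the likelihood nor giving partial
weight to the margin restores tractability. With missing values or
unequal document lengths, no choice of hyperparameters does.

These are worst-case results, and the polynomials in the reduction are
large. The test vector probes a direction that the training data leave
undetermined, which is where the prior matters. In Theorem
\ref{th:missing} the reduction chooses which values are missing. We do not
settle the complexity for typical data in which each value is deleted
independently at a fixed rate.

\appendix
\section{Proofs}

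We repeatedly use the fact that if $\mu\sim\Dir(\alpha)$, then the
log-ratios $\log(\mu_v/\mu_0)$, $v\ge1$, have the density
$B(\alpha)^{-1}\prod_{v\ge0}\mu_v^{\alpha_v}$.

\subsection{Below the Threshold the Posterior Is Log-Concave}

Both families have the following form. Class $c$ has probability tables
$\mu_{cj}$, each with total pseudo-count $s_c$, and an observation
consists of $W$ independent draws from each table. Naive Bayes has $d$
tables and $W=1$. The mixture of unigrams has one table, $s_c=sV$, and
$W$ equal to the common length of the documents.

\begin{proposition}\label{pr:easy}
  If $Wa_c\le s_c$ for all $c$, then $p_{A,\kappa}$ is tractable.
\end{proposition}

\begin{proof}
  Define
  \[
  \eta_{cjv}=\log\frac{\mu_{cjv}}{\mu_{cj0}},\qquad
  S_{cj}=\sum_ve^{\eta_{cjv}},\qquad
  b_c=\log\frac{\pi_c}{\pi_0}-W\sum_j\log\frac{S_{cj}}{S_{0j}},
  \]
  and $Z=\sum_ce^{b_c}\prod_jS_{cj}^W$. Then
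  $\pi_c=e^{b_c}\prod_jS_{cj}^W/Z$. The change from the log-ratios to
  $(b,\eta)$ has unit Jacobian, so the logarithm of the prior density is
  \[
  \sum_ca_cb_c+\sum_{c,j,v}\alpha_{cv}\eta_{cjv}-a_\bullet\log Z
  -\sum_{c,j}(s_c-Wa_c)\log S_{cj}+{\rm const}.
  \]
  Each $\log S_{cj}$ is convex. So is $\log Z$, being the logarithm of a
  sum of log-convex functions. Hence the prior is log-concave.

  Up to a factor free of $\theta$, we have
  $p(c,\x\mid\theta)=e^{u_c}/Z$ with $u_c$ linear in $(b,\eta)$. Also
  $p(c\mid\x,\theta)=e^{u_c}/\sum_{c'}e^{u_{c'}}$. Both are log-concave,
  and each factor of (\ref{eq:hybrid}) equals
  $p(c\mid\x,\theta)^{A-\kappa}p(c,\x\mid\theta)^\kappa$. The logarithm of
  the posterior is therefore concave. Its gradient is bounded everywhere
  by a polynomial in the input size.

  The likelihood is at most one, and its integral against the prior is at
  least $e^{-\rm poly}$, as is seen by integrating over the unit cube.
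  Under the prior each log-ratio has exponential tails, and each $b_c$ is
  a combination of log-ratios with polynomially bounded coefficients.
  Thus a cube of polynomial side carries all but $\delta/2$ of the
  posterior.

  We conclude with the following known result
  \cite{Applegate91,Lovasz07}. If $\Phi$ is convex and $M$-Lipschitz on
  $[-M,M]^r$, then the density proportional to $e^{-\Phi}$ on this cube
  can be sampled within total variation distance $\delta/2$, using a
  number of operations and evaluations of $\Phi$ that is polynomial in
  $r$, $M$ and $1/\delta$.
\end{proof}

\subsection{A Convex Patch in the Prior Encodes Satisfiability}

All our hardness results use one reduction for logistic regression.
Inputs are $\x\in\{0,\dots,k\}^d$, and
\begin{equation}\label{eq:logistic}
p(c\mid\x,w)\propto e^{t_c(\x)},\qquad t_0=0,\qquad
t_c(\x)=b_c+\sum_{j:\,x_j\ne0}w_{cjx_j}\quad(c\ge1).
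\end{equation}
The parameter $w$ consists of the intercepts $b$ and of the \emph{blocks}
$w_j=(w_{cjv})_{c\ge1,v\ge1}$, which are $(K-1)\times k$ matrices.

Take a 3-CNF formula with $m$ variables and at most $m$ distinct clauses,
each on three distinct variables. Satisfiability of such formulas is
NP-complete, since unused variables can be added. Throughout, $m$ is
sufficiently large, and implicit constants do not depend on $m$ or on the
formula. Put
\[
L=m^2,\qquad N=2(m+1)L,\qquad d=2N+2(K-1)N^3,\qquad R=d^{12}.
\]
The first $N$ features are called \emph{active}, the next $N$ are
\emph{offsets}, and the rest are \emph{ballast}.

The construction needs a reference point $w^*$ with $b^*=0$, whose
entries come from a fixed finite set of rationals and logarithms of
rationals. Its active blocks all equal $\omega$ and its offset blocks all
equal $\omega'$, where $\omega$ and $\omega'$ are fixed, rational, and
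satisfy
\[
\omega_{11}\ge0>\omega'_{11},\qquad
\omega_{c1}=\omega'_{c1}=0\quad(c\ge2).
\]
It also needs a fixed rational $\epsilon>0$ and a fixed block $\Delta$
with entries in $\{0,\pm1\}$, which vanishes outside row 1 and has
$\Delta_{11}=1$. Consider the points obtained from $w^*$ by adding
$\tau_j\Delta$, with $|\tau_j|\le2\epsilon$, to each active block $j$. Let
$U$ be the set of parameters within sup-distance $1/d$ of such a point.

\begin{definition}
  A function $f\ge0$ with $\int f\le1$ has a \emph{convex patch} if,
  uniformly on $U$,
  \begin{equation}\label{eq:patch}
  f(w)\ge e^{-d^2},\qquad
  \log f(w)=\sum_{j\le N}\psi(w_j)+H\big(b,(w_j)_{j>N}\big)+O(1).
  \end{equation}
  Here $H$ is arbitrary. The function $\psi$ is fixed and $C^2$ near the
  segment $\{\omega+\tau\Delta:|\tau|\le2\epsilon\}$, and its second
  derivative along the segment is positive.
\end{definition}

\paragraph{The inputs.}
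Add a variable with index $0$, and split the active features into
$2(m+1)$ groups $J_\ell$ of size $L$, one for each literal $\ell$. We
write $i$ and $\bar\imath$ for the two literals of variable $i$. For
$z\in\mathbb R^{m+1}$ put $z_{\bar\imath}=-z_i$. Let $Tz$ be the
displacement that adds $\epsilon z_\ell\Delta$ to every block in $J_\ell$,
for all $\ell$.

A \emph{pin} is an input with one or two nonzero entries whose logits
$t_c$ are unchanged by every displacement $Tz$.

For a set $S$ of at most four literals and $0\le h\le3$, let $\x(S,h)$
equal 1 on the groups $J_\ell$, $\ell\in S$, and on the first
$\lceil L(|S|\omega_{11}+\epsilon h)/|\omega'_{11}|\rceil$ offsets. Its
other entries are zero, so it has $O(L)$ nonzero entries. If
$w=w^*+Tz+y$ with $\|y\|_\infty\le1/d$, then at this input
\begin{equation}\label{eq:fence}
t_1=\epsilon L\Big(\sum_{\ell\in S}z_\ell-h\Big)+O(1),\qquad
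t_c=O(1)\quad(c\ge2).
\end{equation}
The \emph{fences} are the inputs $\x(S,h)$ corresponding to the following
inequalities, each read as $\sum_{\ell\in S}z_\ell\le h$:
\begin{equation}\label{eq:polytope}
\begin{gathered}
\pm z_i\le1\quad(1\le i\le m),\qquad z_0\le1,\qquad -z_0\le\tfrac12,\\
z_0-\sum_{\ell\in C}z_\ell\le\tfrac52\quad\mbox{for every clause }C.
\end{gathered}
\end{equation}
Let $X$ be the set of all pins and fences, so that $|X|=O(d^2)$. The test
input is $\tilde\x=\x(\{0\},0)$.

At $w^*$, class 1 has probability $e^{-\Omega(L)}$ at every fence. All
other probabilities $p(c\mid\x,w^*)$ with $\x\in X$ are bounded away from
zero.

\paragraph{The labels.}
Nonnegative weights $n_{\x c}$, with totals $n_\x=\sum_cn_{\x c}$, are
\emph{admissible} if $n_{\x1}=0$ at every fence and, for all $\x\in X$
and all $c$,
\[
R\le n_\x\le2R,\qquad |n_{\x c}/n_\x-p(c\mid\x,w^*)|\le d^{-4}.
\]
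Rounding $\frac32R\,p(c\mid\x,w^*)$ gives admissible integer counts in
polynomial time. Alternatively, draw $\lceil\frac32R|X|\rceil$
observations independently, with $\x$ uniform on $X$ and
$c\sim p(\cdot\mid\x,w^*)$. By Hoeffding's inequality and a union bound,
their counts are admissible with probability $1-o(1)$.

\begin{proposition}\label{pr:sat}
  Let $f$ have a convex patch, let the weights be admissible, and draw $w$
  from the density proportional to
  \begin{equation}\label{eq:post}
  f(w)\prod_{\x\in X}\prod_cp(c\mid\x,w)^{n_{\x c}}.
  \end{equation}
  The following holds with probability $1-e^{-\Omega(m^2)}$. If the
  formula is satisfiable, then $p(1\mid\tilde\x,w)=1-o(1)$ and a
  satisfying assignment can be read from $w$. Otherwise
  $p(1\mid\tilde\x,w)=o(1)$.
\end{proposition}

A posterior is therefore hard once its marginal on $w$ has been brought
to the form (\ref{eq:post}). For the discriminative posterior, the weights
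are the counts and $f$ is the prior density induced on $w$. The statements
on i.i.d.\ data follow whenever $w^*$ comes from a member of the family.

\begin{proof}
  \emph{Step 1: the fitted probabilities are accurate.} Put
  $q_\x(c)=n_{\x c}/n_\x$. The likelihood is proportional to
  \[
  \Lambda(w)=\exp\Big(-\sum_{\x\in X}n_\x\,
  {\rm KL}\big(q_\x\,\|\,p(\cdot\mid\x,w)\big)\Big).
  \]
  If $\|w-w^*\|_\infty\le d^{-5}$, all logits are within $O(d^{-4})$ of
  their values at $w^*$. Bound each divergence by
  $\sum_c(q_\x(c)-p_c)^2/p_c$, where $p_c=p(c\mid\x,w)$. The term of class
  1 at a fence equals $p_1=e^{-\Omega(L)}$, and every other term is
  $O(d^{-8})$. Hence $\Lambda\ge e^{-O(d^6)}$ on this cube, and
  (\ref{eq:patch}) gives $\int f\Lambda\ge e^{-O(d^6)}$.

  If $|p(c\mid\x,w)-p(c\mid\x,w^*)|>d^{-2}$ for some $c$ and $\x\in X$,
  Pinsker's inequality gives $\Lambda(w)\le e^{-d^8/2}$. Since
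  $\int f\le1$, this event has probability at most $e^{-d^8/3}$. Outside
  it, all logits at pins, and the logits $t_c$ with $c\ge2$ at fences, are
  within $O(d^{-2})$ of their values at $w^*$. Moreover, $t_1\le0$ at
  every fence.

  \emph{Step 2: only $z$ remains free.} Assume these conclusions and put
  $\xi=w-w^*$. For two ballast features, the two inputs that switch on one
  of them and the input that switches on both are pins. Their logits
  determine the intercepts, so $b=O(d^{-2})$. The pins with one nonzero
  entry then give $\xi_{cjv}=O(d^{-2})$ for all $c$, whenever $w_{1jv}$ is
  not moved by $T$.

  Every other pair $(j,v)$ is moved by $\pm\epsilon z_i$ for one variable
  $i$; call $\pm$ its sign. Choose a leader $j_i\in J_i$. Two pairs of the
  same variable, with opposite signs and different features, form a pin,
  so that $\xi_{cjv}+\xi_{cj'v'}=O(d^{-2})$. Every pair of variable $i$ is
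  joined to $(j_i,1)$ by a chain of at most three such pins. Therefore
  $\xi_{cjv}=\pm\xi_{cj_i1}+O(d^{-2})$, according to the sign of $(j,v)$.

  For $c\ge2$, the logit at the fence $z_i\le1$ now equals
  $L\xi_{cj_i1}+O(Ld^{-2})$. This logit is $O(d^{-2})$, so
  $\xi_{cj_i1}=O(d^{-2})$.

  Introduce the affine coordinates $z_i=\xi_{1j_i1}/\epsilon$ and
  $y=\xi-Tz$, where $y$ ranges over the subspace on which all $y_{1j_i1}$
  vanish. We have shown that $\|y\|_\infty=O(d^{-2})$. Hence the event
  \[
  E=\{\|y\|_\infty\le1/d,\ \ t_1\le0\mbox{ at every fence}\}
  \]
  has probability at least $1-e^{-d^8/3}$. By (\ref{eq:fence}), the
  inequalities (\ref{eq:polytope}) hold on $E$ up to $O(1/L)$. In
  particular $E\subset U$.

  \emph{Step 3: $z$ nearly maximizes a convex function.} Condition on $E$
  and on $y$. The likelihood of the pins does not depend on $z$. At a
  fence, only classes $c\ne1$ occur, and $p(c\mid\x,w)$ is
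  $1-p(1\mid\x,w)$ times a factor free of $z$. Define
  \[
  \Psi(u)=\psi(\omega+\epsilon u\Delta)+\psi(\omega-\epsilon u\Delta)
  -2\psi(\omega),\qquad F(z)=\frac1{\Psi(1)}\sum_{i=0}^m\Psi(z_i).
  \]
  The function $\Psi$ is even and strictly convex, with $\Psi(0)=0$. Thus
  $\Psi(1)>0$, and $0\le\Psi(u)\le|u|\Psi(1)$ for $|u|\le1$. By
  (\ref{eq:patch}) and $N/d=o(1)$, the conditional density of $z$ is
  proportional to
  \begin{equation}\label{eq:cond}
  e^{L\Psi(1)F(z)+O(1)}\prod_{\rm fences}
  \big(1-p(1\mid\x,w)\big)^{n_\x}.
  \end{equation}

  Let $z^\circ$ satisfy (\ref{eq:polytope}), and put $\zeta=m^{-3/2}$.
  Consider the cube with center $(1-16\zeta)z^\circ$ and side $2\zeta$.
  Each inequality has at most four terms and a right-hand side of at least
  $1/2$, so it holds on the cube with slack at least $4\zeta$. By
  (\ref{eq:fence}), $t_1\le-4\epsilon\sqrt m+O(1)$ there at every fence.
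  Hence the cube lies in $E$, and on it the product in (\ref{eq:cond}) is
  at least $1/2$. Also $F\ge F(z^\circ)-O(m\zeta)$ on the cube.

  Since $z\in[-2,2]^{m+1}$ on $E$, the conditional probability that
  $F(z)<F(z^\circ)-1/8$ is at most
  \[
  O(1)\,(2/\zeta)^{m+1}e^{-L\Psi(1)(1/8-o(1))}=e^{-\Omega(m^2)},
  \]
  uniformly in $y$. With the probability stated in the proposition, we
  therefore have $w\in E$ and
  \begin{equation}\label{eq:near}
  \sum_{i=0}^m|z_i|\ge F(z)-O(m/L)\ge F(z^\circ)-\tfrac18-o(1).
  \end{equation}

  \emph{Step 4: reading the answer.} Call variable $i$ true if $z_i>0$. If
  this assignment falsifies a clause $C$, then (\ref{eq:polytope}) gives
  \begin{equation}\label{eq:false}
  z_0+\sum_{\ell\in C}|z_\ell|\le\tfrac52+o(1).
  \end{equation}
  Suppose the formula is satisfiable. Let $z^\circ_0=1$, and let the other
  coordinates of $z^\circ$ be a satisfying assignment written as $\pm1$.
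  Then $F(z^\circ)=m+1$. By (\ref{eq:near}), every $|z_i|$ is at least
  $3/4$. Consequently $z_0\ge3/4$, and (\ref{eq:false}) fails for every
  clause, so the assignment read from $z$ is satisfying.

  Suppose the formula is unsatisfiable. Take
  $z^\circ=(-\frac12,1,\dots,1)$, for which $F(z^\circ)\ge m$. Some clause
  obeys (\ref{eq:false}), so
  $\sum_i|z_i|\le m-\frac12+|z_0|-z_0+o(1)$. Together with
  (\ref{eq:near}), this gives $z_0\le-1/8$.

  At the test input, $t_1=\epsilon Lz_0+O(1)$ and the other logits are
  bounded. The proposition follows.
\end{proof}

\subsection{Above the Threshold Naive Bayes Has a Convex Patch}

\begin{proposition}\label{pr:nb}
  Let $0\le\kappa<A$, and suppose that $a_c>s_c$ for some $c$. One can
  construct in polynomial time a data set for which the marginal of
  $p_{A,\kappa}$ on $w$ is (\ref{eq:post}), where the weights are
  admissible and $f$ has a convex patch.
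\end{proposition}

\begin{proof}
  Relabel the classes so that $a_1>s_1$. Write $\mu_j=\mu_{0j}$. The
  conditional model is (\ref{eq:logistic}), with $w$ defined by
  \[
  \mu_{cjv}=\frac{\mu_{jv}e^{w_{cjv}}}{Z_{cj}},\qquad
  Z_{cj}=\sum_{v=0}^k\mu_{jv}e^{w_{cjv}},\qquad
  \pi_c=\pi_0e^{b_c}\prod_jZ_{cj}\qquad(c\ge1),
  \]
  where $w_{cj0}=0$. Every $w$ comes from a member of the family. Given
  the $\mu_j$, the change from log-ratios to $w$ has unit Jacobian. The
  conditional prior density of $w$ is thus
  \begin{equation}\label{eq:nbprior}
  B(a)^{-1}e^{\sum_{c\ge1}a_cb_c}\,\pi_0^{a_\bullet}\prod_jG(w_j,\mu_j),
  \end{equation}
  where
  \[
  G(w_j,\mu_j)=\prod_{c\ge1}\frac{Z_{cj}^{a_c-s_c}}{B(\alpha_c)}
  \prod_{v=0}^k(\mu_{jv}e^{w_{cjv}})^{\alpha_{cv}}.
  \]
  For bounded $w_j$, the function $G$ and its derivatives in $w_j$ are
  bounded uniformly in $\mu_j$. Moreover,
  \begin{equation}\label{eq:convex}
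  \frac{\partial^2\log G}{\partial w_{1j1}^2}
  =(a_1-s_1)\,\mu_{1j1}(1-\mu_{1j1})>0 .
  \end{equation}
  Take $\omega=0$ and $\epsilon=1$, and let $\Delta_{11}$ be the only
  nonzero entry of $\Delta$. Let $\omega'$ be $-1$ in row 1 and zero
  elsewhere. Let all entries of the ballast blocks be $-1$.

  \emph{The case $\kappa=0$.} The weights are $A$ times the counts, so
  admissible weights are obtained by rounding. The function $f$ is the
  mean of (\ref{eq:nbprior}) over independent $\mu_j\sim\Dir(\alpha_0)$:
  \begin{equation}\label{eq:nbf}
  f(w)=B(a)^{-1}e^{\sum_{c\ge1}a_cb_c}\;
  \tilde\E\big[\pi_0^{a_\bullet}\big]\prod_j\E\,G(w_j,\mu_j).
  \end{equation}
  Under $\tilde\E$ the $\mu_j$ are still independent, with their laws
  reweighted by $G(w_j,\cdot)$.

  Let $w\in U$. Each reweighted density is within constant factors of the
  density of $\Dir(\sum_c\alpha_c)$, so the event $\mu_{j0}\le2/3$ has
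  probability bounded away from zero. With probability $1-o(1)$ it occurs
  for $\Omega(d)$ ballast features. A ballast feature always has
  $Z_{cj}\le1$, and on this event it has $Z_{cj}\le0.9$. The remaining
  $2N$ features have bounded $Z_{cj}$. Hence, with probability $1-o(1)$,
  \begin{equation}\label{eq:tiny}
  \pi_c/\pi_0\le e^{O(N)-\Omega(d)}\qquad\mbox{for all }c\ge1 .
  \end{equation}
  It follows that $\tilde\E[\pi_0^{a_\bullet}]=1-o(1)$, and
  (\ref{eq:patch}) holds with $\psi(w_j)=\log\E\,G(w_j,\mu_j)$. The second
  derivative of $\psi$ along $\Delta$ is the reweighted mean of
  (\ref{eq:convex}) plus a variance, so it is positive.

  \emph{The case $\kappa>0$.} Substitute
  $p(\x\mid\theta)=p(0,\x\mid\theta)/p(0\mid\x,w)$ in (\ref{eq:hybrid}).
  If $(c,\x)$ occurs $M_{\x c}$ times, the conditional probabilities
  receive the exponents
  \[
  n_{\x c}=AM_{\x c}\quad(c\ge1),\qquad
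  n_{\x0}=(A-\kappa)M_{\x0}-\kappa\sum_{c\ge1}M_{\x c}.
  \]
  Since $A>\kappa$, the inverse of this linear map preserves
  nonnegativity. Solve for $n_{\x c}=\frac32R\,p(c\mid\x,w^*)$ and round
  the counts. The weights change by $O(1)$, the counts of class 1 at
  fences become zero, and the result is admissible.

  Add $R^2$ copies of each of the $k+1$ observations $(0,\x^{(r)})$, where
  $x^{(r)}_j=(j+r)\bmod(k+1)$ and $0\le r\le k$. Every feature now takes
  every value $R^2+O(d^2R)$ times in $D$. The factor
  $\prod_Dp(0,\x\mid\theta)^\kappa$ equals $\pi_0^{\kappa n}$ times a
  monomial in the $\mu_j$. Absorb the monomial into the prior of the
  $\mu_j$. They remain independent Dirichlet vectors, and now
  $\E\|\mu_j-\bar\mu\|=O(1/d)$, where $\bar\mu$ is uniform.

  The marginal of $w$ is therefore (\ref{eq:post}), with $f$ given by
  (\ref{eq:nbf}) after three changes. The $\mu_j$ have their new laws, the
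  exponent of $\pi_0$ is $a_\bullet+\kappa n$, and there is the additional
  factor $\prod_rp(0\mid\x^{(r)},w)^{(A-\kappa)R^2}$. This factor and
  $\pi_0^{\kappa n}$ are at most one, so $\int f\le1$.

  On $U$, we have $t_c(\x^{(r)})\le O(N)-\Omega(d)$ for $c\ge1$, so the
  additional factor is $1-o(1)$. The function $G$ is bounded, and it is
  positive and Lipschitz near $\bar\mu$. Hence
  $\E\,G(w_j,\mu_j)=G(w_j,\bar\mu)e^{O(1/d)}$, and each event
  $\mu_{j0}\le2/3$ has reweighted probability $1-o(1)$. So (\ref{eq:tiny})
  holds as before. As $n$ is polynomial in $d$, we get
  $\tilde\E[\pi_0^{a_\bullet+\kappa n}]=1-o(1)$. This proves
  (\ref{eq:patch}) with $\psi=\log G(\cdot,\bar\mu)$, which has the
  required convexity by (\ref{eq:convex}).
\end{proof}

\subsection{Missing Values Always Give a Convex Patch}

\begin{proposition}\label{pr:missing}
  In the setting of Theorem \ref{th:missing}, the induced prior has a
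  convex patch for all hyperparameters.
\end{proposition}

\begin{proof}
  Use (\ref{eq:logistic}) with $K=k=2$. The symbol 0 denotes a missing
  value, and the symbols 1 and 2 denote the two values of a feature. Let
  $\mu$ and $\nu$ be the probabilities of the first value in classes 0 and
  1. Then $b_1=\log(\pi_1/\pi_0)$, and the block of the feature is
  \[
  (u,v)=\Big(\log\frac\nu\mu,\ \log\frac{1-\nu}{1-\mu}\Big).
  \]
  This maps $\{\mu\ne\nu\}$ bijectively onto $\{uv<0\}$, with inverse
  $\mu=(1-e^v)/(e^u-e^v)$, $\nu=e^u\mu$. The absolute value of its
  Jacobian is $|\nu-\mu|/(\mu(1-\mu)\nu(1-\nu))$. The intercept and the
  blocks are independent, and each block has the density
  \[
  g(u,v)=\frac{\phi(\mu,\nu)}{|\nu-\mu|},
  \]
  where $\phi$ is smooth and positive on $(0,1)^2$.

  At $(u,v)=(r,-r)$ with $r>0$, we have $\mu=1/(1+e^r)$ and $\nu=1-\mu$.
  Hence $\log g(r,-r)$ equals $-\log\tanh(r/2)$ plus a function that is
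  smooth at $r=0$. Its second derivative is $\cosh r/\sinh^2r+O(1)$, which
  is positive on $(0,2r_0]$ for a small rational $r_0>0$.

  Take $\omega=(r_0,-r_0)$, let all other blocks of $w^*$ be $(-r_0,r_0)$,
  and put $\Delta=(1,-1)$ and $\epsilon=r_0/4$. Then (\ref{eq:patch})
  holds with $\psi=\log g$.
\end{proof}

\subsection{Long Documents of Equal Length Give a Convex Patch}

In the last two proofs $k=1$, so that blocks are vectors
$w_j=(w_{cj})_{c\ge1}$. We take $\Delta=(1,0,\dots,0)$ and write $q=Ks$
and $\beta_j=\beta_{0j}$. The symbol $C_d$ denotes factors that do not
depend on $w$ and satisfy $|\log C_d|=O(d\log d)$.

\begin{proposition}\label{pr:long}
  If all documents have length $W=\lfloor\lambda V\rfloor$, and
  $\lambda a_c>s$ for some $c$, then the induced prior has a convex patch.
\end{proposition}

\begin{proof}
  Relabel the classes so that $\rho=(\lambda a_1-s)/q>0$. Use the words
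  $0,\dots,d$. An input becomes the document that contains word $j$ once
  if $x_j=1$, padded to length $W$ with word 0. This is possible because
  our inputs have $O(L)=o(d)$ nonzero entries. The conditional model is
  (\ref{eq:logistic}), where $w_{c0}=0$ and
  \[
  \beta_{cj}=\frac{\beta_je^{w_{cj}}}{Z_c},\qquad
  Z_c=\sum_{j=0}^d\beta_je^{w_{cj}},\qquad \pi_c=\pi_0e^{b_c}Z_c^W .
  \]
  Again every $w$ comes from the family. The computation of
  (\ref{eq:nbprior}) now gives
  \[
  f(w)=C_d\,e^{\sum_{c\ge1}(a_cb_c+s\sum_jw_{cj})}\;
  \E\Big[\pi_0^{a_\bullet}\prod_{c\ge1}Z_c^{a_cW-sV}\Big],
  \]
  where $\beta\sim\Dir(q,\dots,q)$.

  Choose a rational $\tau>0$ with $\rho(e^{2\tau}-1)\le1/2$, and put
  $\epsilon=\tau/4$. Let $w^*_{1j}=-\tau$ for $j>N$, and let all other
  entries of $w^*$ vanish. On $U$ we have $Z_c=e^{O(1/d)}$ for $c\ge2$,
  and
  \[
  Z_1=e^{-\tau+O(1/d)}\Big(1+\sum_{j=0}^Nr_j\beta_j\Big),\qquad
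  r_j=e^{w_{1j}+\tau}-1\in[0,e^{2\tau}-1].
  \]
  Put $P=a_1W-sV$ and $Q=q(d-N)-1$, so that $P/Q=\rho+O(N/d)$. Use the
  marginal density of $g_j=Q\beta_j$, $0\le j\le N$. Up to a bounded
  factor, the expectation above equals
  \[
  C_d\int_{g\ge0}\chi(g)\prod_{j=0}^Ng_j^{q-1}
  \Big(1-\frac{\sum_jg_j}Q\Big)_+^Q
  \Big(1+\frac{\sum_jr_jg_j}Q\Big)^P dg,
  \]
  where $\chi\le1$ is the conditional mean of $\pi_0^{a_\bullet}$.

  The integrand is at most $\prod_jg_j^{q-1}e^{-(1-r_jP/Q)g_j}$. This is
  an unnormalized product of gamma densities with rates at least $1/3$. By
  Markov's inequality, at least half of its mass lies in the set
  $\sum_jg_j\le6q(N+1)$. On this set $Z_1<1$, so $\chi$ is bounded away
  from zero. On the same set, the two powers are within factors
  $e^{O(N^2/d)}$ of their exponential bounds. Up to a bounded factor, the
  integral thus equals $\Gamma(q)^{N+1}\prod_{j=0}^N(1-r_jP/Q)^{-q}$.

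  Replacing $P/Q$ by $\rho$ costs another factor $e^{O(N^2/d)}$. We obtain
  (\ref{eq:patch}) with
  \[
  \psi(w_j)=s\sum_{c\ge1}w_{cj}
  -q\log\big(1+\rho-\rho e^{w_{1j}+\tau}\big),
  \]
  whose second derivative in $w_{1j}$ is positive.
\end{proof}

\subsection{Unequal Lengths Always Give a Convex Patch}

\begin{proposition}\label{pr:unequal}
  If the lengths of the documents may differ, the induced prior has a
  convex patch for all hyperparameters.
\end{proposition}

\begin{proof}
  Take $V=d$ and use the inputs themselves as count vectors. Their lengths
  are $O(L)=o(V^{1/4})$. The conditional model is (\ref{eq:logistic}) with
  $b_c=\log(\pi_c/\pi_0)$ and $w_{cj}=\log(\beta_{cj}/\beta_j)$. For
  $w_{1j}<\log2$ define
  \[
  r_j=\Big(\frac{e^{w_{cj}}-1}{2-e^{w_{1j}}}\Big)_{c\ge1}
  \in\mathbb R^{K-1},\qquad
  \psi(w_j)=s\sum_{c\ge1}w_{cj}-q\log(2-e^{w_{1j}}).
  \]
  The second derivative of $\psi$ in $w_{1j}$ is positive.

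  Take $\omega=0$, $\omega'=(-1,0,\dots,0)$ and $\epsilon=1/10$. For each
  unit vector $e_c$ and each sign, give $N^3$ ballast words the block for
  which $r_j=\pm e_c/4$. Such a block has one nonzero entry, which is
  $\log\frac65$ or $\log\frac23$ for $c=1$, and $\log\frac54$ or
  $\log\frac34$ for $c\ge2$. Some combination of all the $r_j$ with
  strictly positive coefficients vanishes. Hence there is a positive
  probability vector $\beta$ with $\sum_j\beta_je^{w^*_{cj}}=1$ for all
  $c$, and $w^*$ comes from the family.

  Write the constraints of the Dirichlet distributions with Dirac factors,
  and change variables from $\beta_{cj}$ to $w_{cj}$. This gives
  \begin{multline*}
  f(w)=C_d\,p(b)\,e^{s\sum_{c,j}w_{cj}}\int\prod_j\beta_j^{q-1}\;
  \delta\Big(\sum_j\beta_j-1\Big)\\
  \times\prod_{c\ge1}\delta\Big(\sum_j\beta_j(e^{w_{cj}}-1)\Big)\,d\beta .
  \end{multline*}
  Subtracting the constraint for $c=1$ turns the first constraint into
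  $\sum_j\gamma_j=1$, where $\gamma_j=(2-e^{w_{1j}})\beta_j$. The others
  become $\sum_j\gamma_jr_j=0$. Thus, on $U$, the function $f$ is
  $C_d\,p(b)\prod_je^{\psi(w_j)}$ times the density at zero of
  $\sum_j\gamma_jr_j$, for $\gamma\sim\Dir(q,\dots,q)$.

  Write $\gamma_j=g_j/S$, where the $g_j$ are independent gamma variables
  of shape $q$ and $S$ is their sum. Since $S$ is independent of $\gamma$,
  multiplying the random vector by $S$ multiplies its density at zero by
  the constant $\E\,S^{-(K-1)}$. Therefore
  \[
  f(w)=C_d\,p(b)\,h_w(0)\prod_je^{\psi(w_j)},
  \]
  where $h_w$ is the density of $Y=d^{-1/2}\sum_jg_jr_j$. It remains to
  bound $h_w(0)$ above and below, uniformly on $U$.

  Take any sequence of points $w\in U$ with $m\to\infty$. The $r_j$ are
  bounded, and those of the ballast equal $\pm e_c/4+O(1/d)$. Hence
  $\E\,Y=O(N/\sqrt d)\to0$, and the covariance of $Y$ tends to
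  $qI/(16(K-1))$. The characteristic function
  \[
  \prod_j\big(1-i\langle t,r_j\rangle/\sqrt d\big)^{-q}
  \]
  therefore converges pointwise to that of the corresponding centered
  Gaussian. For every $t$, at least $2N^3$ words satisfy
  $|\langle t,r_j\rangle|\ge\|t\|_\infty/5$. By Bernoulli's inequality,
  the modulus of the characteristic function is at most
  \[
  \Big(1+\frac{\|t\|_\infty^2}{25d}\Big)^{-qN^3}
  \le\big(1+c_0\|t\|_\infty^2\big)^{-K}
  \]
  for a constant $c_0>0$. This bound is integrable on $\mathbb R^{K-1}$.
  By Fourier inversion and dominated convergence, $h_w(0)$ tends to the
  Gaussian density at zero. The sequence was arbitrary, so the convergence
  is uniform on $U$, and (\ref{eq:patch}) follows.
\end{proof}

\end{document}
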